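# HSIC Bottlenecks Read the Background: Optimal Encoders of the H-SPLID Objective

Claude

*Autonomous unpublished manuscript*

## Abstract

H-SPLID penalizes the Hilbert–Schmidt Independence Criterion (HSIC) between inputs and representations so that a classifier will ignore irrelevant input, such as image backgrounds. We ask whether the optimum of its objective does so when the object determines the label and the background is independent of both. In general it does not. For the Gaussian input kernel, the optimal encoder ignores the background exactly when the background law has constant kernel potential, which fails for every law with a density. The only input kernels that never reward using the background are additive, and these are not universal. For two objects, we find the exact HSIC weight above which the optimal classifier can have nearly perfect clean accuracy and yet be wrong whenever the background is erased. For truncated Gaussian backgrounds, we compute the limiting robust accuracy under strong compression. The exact results use a linear latent kernel, and the failures persist for near-minimizers under wide Gaussian latent kernels.

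## 1 Introduction

A representation is salient if it keeps what the task needs and discards the rest. H-SPLID, due to Miklautz et al. [1], pursues this goal with a latent mask, a clustering loss, and an HSIC penalty between the input and the salient coordinates. Its authors motivate it with a diagnostic test: classify the left digit of a pair, and check whether changing the right digit changes the answer. Their theory addresses encoders whose HSIC is small. It leaves open a more basic question: *does the encoder that the objective prefers pass the test?*

For Shannon information the answer is immediate. Averaging a stochastic encoder over an independent background preserves the joint law of label and representation, and cannot increase the information about the input. HSIC behaves differently. It weights each input by its kernel similarity to the other inputs, and this similarity depends on the background. An encoder can therefore lower the penalty by giving weak, or even wrong, answers on central backgrounds. Those answers cancel the dependence created by correct answers elsewhere.

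Our contributions are:

- We characterize the backgrounds that the optimum ignores, and the input kernels for which it always ignores them. Kernel universality, which is assumed in [1, 2], is incompatible with the second property. Additive kernels restore it without segmentation masks.
- For any object distribution, we show that erasing a white-noise background can make the optimum output the class that its own kernel smoothing ranks last.
- We solve the two-object diagnostic test. We obtain a sharp threshold between the HSIC and clustering weights, a limit law for robust accuracy, and optimal classifiers that are worse than chance.

## 2 Related Work

**HSIC Bottlenecks and Robustness.** Ma et al. [3] introduced HSIC [4] as a bottleneck penalty. HBaR [2] and H-SPLID [1] state bounds on output deviation in terms of HSIC, and FairSplit [5] bounds demographic parity for a related decomposition. None of these works identifies the minimizer of its objective. We do not use the bound of [1], whose proof controls the norm of the expected gradient where the expected norm is needed.

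**Invariance and Optimal Encoders.** Achille and Soatto [6] relate minimality in Shannon information to invariance under nuisances. Liu and Ruan [7] show that *maximizing* HSIC with the label can drop relevant features. We show that *minimizing* HSIC with the input brings in irrelevant ones. Sadeghi et al. [8] solve a kernel trade-off between utility and dependence on a known attribute. They use HSIC with a linear latent kernel, as we do. Optimizing over arbitrary encoders follows the unconstrained features model [9], and the erasure test follows Xiao et al. [10].

**Magnitude and Orthogonal Polynomials.** The vector that governs finite backgrounds is the weighting from the theory of magnitude [11]. For continuous backgrounds we use classical asymptotics of orthogonal polynomials [12]. Our analysis also borrows the graded factorization used for flat kernel limits [13] and the exponential weights of Combes and Thomas [14].

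## 3 Methodology

### 3.1 Problem Setup

An input $X=(S,N)\in\mathbb R^p\times\mathbb R^q$ consists of an object $S$ and a background $N$ with law $\nu$.

**Assumption 3.1 (Irrelevant Background).** The label $Y\in\{1,\dots,k\}$ is a function of $S$, every class has positive probability, and $N$ is independent of $S$.

Fix a binary mask with $m$ salient coordinates and a head $W\in\mathbb R^{k\times m}$ whose rows are not all equal. This includes the mask and head of any nontrivial joint minimizer. The two non-salient terms of H-SPLID are nonnegative and vanish when the non-salient coordinates are constant, so they drop out. What remains is an objective over square-integrable encoders $f$ with values in $\mathbb R^m$:
$$
\mathcal L(f)=\mathbb E\,\ell_Y(f(X))+\lambda V(f)+\rho H(f),\qquad \lambda,\rho>0. \tag{1}
$$
Here $\ell_y(z)=-\log\operatorname{softmax}(Wz)_y$. The clustering loss is $V(f)=\mathbb E|f(X)-z_Y|^2$, with class means $z_y=\mathbb E[f(X)\mid Y=y]$. The penalty $H(f)$ is $\operatorname{HSIC}(X,f(X))$, the squared Hilbert–Schmidt norm of the cross-covariance operator.

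Unless stated otherwise, the input kernel is $K(x,x')=e^{-|x-x'|^2/2}=K_S(s,s')K_N(n,n')$, and the latent kernel is linear. Then
$$
H(f)=\langle\tilde f,T\tilde f\rangle,\qquad \tilde f=f-\mathbb Ef,\qquad Tg(x)=\mathbb E[K(x,X)g(X)].
$$
Norms $\|\cdot\|$ and inner products of functions are those of $L^2$. The minimizer of (1) exists and is unique up to a constant shift that changes no prediction (Lemma A.1). We always use its version that is continuous in $n$.

An encoder is **blind** if it depends only on $s$. We write $\bar f=\mathbb E[f(X)\mid S]$, and define the reward for using the background as
$$
\Gamma=\inf_{f\text{ blind}}\mathcal L(f)-\inf_f\mathcal L(f).
$$

### 3.2 Theoretical Guarantees

**Theorem 3.2 (When the Background Is Ignored).**

(a) *For the Gaussian input kernel, $\Gamma=0$ if and only if the potential $U(n)=\mathbb E K_N(n,N)$ is $\nu$-almost everywhere constant. In particular, if $\nu$ has a density, then $\Gamma>0$ for all $\lambda,\rho>0$.*

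(b) *Let $K$ be any bounded continuous positive semidefinite kernel on a product space. Then $\Gamma=0$ for all tasks satisfying Assumption 3.1 if and only if the feature map of $K$ has the form*
$$
\phi(s,n)=\phi_0+A(s)+B(n),\qquad A(s)\perp B(n)\ \text{ for all } s,n. \tag{2}
$$
*For such kernels every encoder satisfies*
$$
\mathcal L(f)\ge\mathcal L(\bar f)+\lambda\|f-\bar f\|^2. \tag{3}
$$

The proof is in Appendix B. Under (2), every function in the kernel's Hilbert space has the form $g_1(s)+g_2(n)$. So the kernel is not universal once both factors have two points.

The theorem also gives a repair. A coordinatewise kernel $\sum_iK_i(x_i,x_i')$ satisfies (2) for every division of the coordinates into object and background. By (3), an encoder within $\varepsilon$ of the infimum then has $\|f-\bar f\|^2\le\varepsilon/\lambda$.

We next show that the dependence in (a) can decide the prediction. Call a sequence of background laws $\nu_i$ **white with energy** $I\in(0,1)$ if $0\in\operatorname{supp}\nu_i$ and, for independent $N,N'\sim\nu_i$,
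$$
K_N(N,N')\to I,\qquad K_N(0,N)\to\sqrt I\qquad\text{in probability.}
$$
With $I=e^{-b^2}$ and $q\to\infty$, one example is $\mathcal N(0,b^2\mathrm{Id}_q/q)$ truncated at radius $2b$. Another is the uniform law on $\{0,be_1,\dots,be_q\}$.

**Theorem 3.3 (Erasing the Background).** *Fix the law of $(S,Y)$, the head, $\lambda$, and $\rho^\circ>0$. Let $f^\circ$ be the minimizer for the task without a background and with HSIC weight $\rho^\circ$. Let*
$$
P(s)=\mathbb E[K_S(s,S)\tilde f^\circ(S)]
$$
*be its kernel smoothing. Let $\nu_i$ be white with energy $I$, and let $f_i$ minimize (1) with $\rho=\rho^\circ/I$. Then $\|f_i-f^\circ\|\to0$, and for every object $s$,*
$$
\limsup_{i\to\infty}\Big|f_i(s,0)-f^\circ(s)+\frac{\rho^\circ}{\lambda}\big(I^{-1/2}-1\big)P(s)\Big|\le\frac{\|W\|_{\rm op}}{\lambda}.
$$

The proof is in Appendix C. On clean data, $f_i$ behaves like the encoder trained without backgrounds. On a blank background with $I$ small, its logits are dominated by a negative multiple of $WP(s)$. If this vector has a unique smallest entry, the classifier outputs that class.

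Now let $\mathcal L_\tau$ be (1) with the Gaussian latent kernel $\tau^2e^{-|z-z'|^2/2\tau^2}$. An *$\varepsilon$-minimizer* is any encoder, for example a neural network, whose loss is within $\varepsilon$ of the infimum over all encoders.

**Proposition 3.4 (Gaussian Latent Kernels).** *Fix the task, the head, $\lambda$ and $\rho$. There is $C$ such that, for $\tau\ge C$ and $\varepsilon\le1$, every $\varepsilon$-minimizer of $\mathcal L_\tau$ is an $(\varepsilon+C/\tau)$-minimizer of $\mathcal L$.*

The proof is in Appendix D. When $\Gamma>0$, it follows that no near-minimizer of $\mathcal L_\tau$ is blind for large $\tau$. Replacing $(f,W)$ by $(f/b,bW)$ changes $(\lambda,\rho,\tau)$ into $(b^2\lambda,b^2\rho,\tau/b)$. Thus any fixed latent bandwidth is covered by a large enough head and rescaled weights.

## 4 Solving the Diagnostic Test

**Task.** Let $Y=\pm1$ be equiprobable and $S=s_Y$, for two distinct objects $s_\pm$. Let $w$ be the difference of the two rows of $W$, and rescale so that $|w|=1$. The margin at $(s_y,n)$ is $y\langle w,f(s_y,n)\rangle$. The effective HSIC weight is
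$$
\gamma=\rho\,\frac{1-K_S(s_+,s_-)}2 .
$$

**Background Attacks.** Let $\operatorname{Acc}(r)$ be the probability that the margin at $(S,n')$ is positive for all $n'\in\operatorname{supp}\nu$ with $|n'-N|\le r$. Thus $\operatorname{Acc}(0)$ is the clean accuracy, and $\operatorname{Acc}(\infty)$ allows any replacement of the background. For every $\rho$, the best blind encoder has $\operatorname{Acc}(\infty)=1$ (Lemma A.3). All errors below are therefore caused by using the background.

### 4.1 Results

**Theorem 4.1 (Sharp Threshold).** *Define*
$$
\gamma_*(\lambda)=\min_{t>0}\frac{(1+4\lambda t)^2(1+e^t)}{8t},
\qquad\text{so that}\quad 4\lambda<\gamma_*\le2\lambda\big(1+e^{1/(4\lambda)}\big).
$$

(a) *If $\gamma\le\gamma_*$, the minimizer has $\operatorname{Acc}(\infty)=1$ for every background law in every dimension.*

(b) *If $\gamma>\gamma_*$, there is $I\in(0,1)$ such that, along every white sequence with energy $I$, the minimizers have $\operatorname{Acc}(0)\to1$. For all large $i$ they have negative margin on both objects at $n=0$, so $\operatorname{Acc}(\infty)=0$.*

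The proof is in Appendix E. In this task the clustering loss protects the classifier against the HSIC penalty. In particular, $\rho\le8\lambda$ is safe for every pair of objects, every head and every background.

Replacing the background is a large perturbation. Under strong compression, small perturbations suffice. We use the truncated Gaussian model of [1].

**Theorem 4.2 (Limit Law for Robust Accuracy).** *Let $\nu$ be $\mathcal N(0,\sigma^2\mathrm{Id}_q)$ conditioned on $|n|\le R$. Fix $q,\sigma,R,\lambda$ and the objects. For every $x\ge0$, the minimizer satisfies*
$$
\lim_{\rho\to\infty}\operatorname{Acc}\Big(x\,\frac{\log\log\rho}{\log\rho}\Big)
=\mathbb E\Big(\frac12-\frac{x}{\pi\sqrt{R^2-|N|^2}}\Big)_+ . \tag{4}
$$
*Moreover, for every fixed $r>0$, $\operatorname{Acc}(r)=0$ for all sufficiently large $\rho$.*

The proof is in Appendix F. The optimal margin oscillates with $|n|$, so correct and incorrect predictions occupy alternating thin shells. Clean accuracy tends to $1/2$, and the limit (4) vanishes exactly when $x\ge\pi R/2$. It depends on neither the clustering weight nor the objects.

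**Proposition 4.3 (Finite Backgrounds).** *Let $\nu$ have finite support $\{n_j\}$. Let $\omega=G^{-1}\mathbf 1$ be its magnitude weighting, where $G_{ij}=K_N(n_i,n_j)$. As $\rho\to\infty$, the optimal margin of either object on background $n_j$ is*
$$
\frac{\omega_j+o(1)}{4\gamma\,\nu(\{n_j\})}.
$$

The limiting signs do not depend on how often each background occurs. For the support $\{-1,0,1\}\subset\mathbb R$, put $b=e^{-1/2}$. The middle weight is $(1-2b+b^4)/(1-b^2)^2<0$, and the outer weights are $(1-b)/(1-b^2)^2>0$. If the middle background has probability $99\%$, then for all large $\rho$ the global minimizer has clean accuracy $1\%$ on a noiseless task.

**Corollary 4.4 (Near-Minimizers Fail Too).** *Fix an instance of Theorem 4.1(b) with $i$ large and set $r=\infty$. Alternatively, fix $r>0$ and then a large $\rho$ in Theorem 4.2. There are $\tau_0,\varepsilon_0>0$ such that, for $\tau\ge\tau_0$, every $\varepsilon_0$-minimizer of $\mathcal L_\tau$ has $\operatorname{Acc}(r)=0$. In the first case, choosing $i$ and then $\tau_0,\varepsilon_0$ makes their clean accuracy as close to $1$ as desired.*

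The last two results are proved in Appendix G.

## 5 Limitations & Conclusion

**Limitations.** Our results concern optima and near-optima over unrestricted encoders. They do not contradict the experimental gains in [1], where architecture and training dynamics also matter. We do not treat the normalized cross-covariance penalty used in those experiments, soft masks, or narrow latent kernels. The tolerance in Corollary 4.4 depends on the task and may be very small. Theorem 4.2 concerns a regime of very large $\rho$.

**Conclusion.** With a Gaussian input kernel, the HSIC bottleneck typically rewards dependence on an irrelevant background, and this dependence can reverse predictions. Additive input kernels are exactly those that always remove the reward. In the two-object task, a large enough clustering weight keeps it from changing any prediction.

## A Technical Preliminary

For a Gaussian kernel with feature map $\phi$, we have $\langle g,Tg\rangle=\|\mathbb E[\phi(X)\otimes g(X)]\|^2$. Hence
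$$
|Tg(x)|^2\le\langle g,Tg\rangle\le\|g\|^2. \tag{5}
$$
Also $\langle g,Tg\rangle>0$ for $g\ne0$, because the Gaussian has a positive Fourier transform. The same facts hold for the operators $T_S$ and $T_N$ of the two factors.

For any bounded kernel, $\mathcal L$ is convex and differentiable on $L^2$. So $f$ is a minimizer exactly when, almost everywhere,
$$
\nabla\ell_y(f(x))+2\lambda(f(x)-z_y)+2\rho\big(T\tilde f(x)-\mathbb E\,T\tilde f\big)=0, \tag{6}
$$
where $y$ is the label of $x$. The map $z\mapsto\nabla\ell_y(z)+2\lambda z$ is a homeomorphism. Thus (6) defines a version of $f$ that is continuous in $n$.

No constant encoder solves (6). Otherwise $\nabla\ell_y(z)=W^\top(\operatorname{softmax}(Wz)-e_y)$ would vanish for every $y$, and all rows of $W$ would agree.

Let $E_0=\{z:Wz\in\mathbb R\mathbf 1\}$. Shifts in $E_0$ change neither losses nor predictions, so we normalize encoders by $\mathbb Ef\perp E_0$.

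**Lemma A.1 (Stability).** *For the Gaussian input kernel, $\operatorname{Var}f\le C(V(f)+H(f))$, also for Hilbert-valued $f$. There is a unique normalized minimizer $f_*$, and every normalized minimizing sequence converges to it in $L^2$.*

*Proof.* Let $g=\mathbb E[f\mid Y]$. The form $H$ is positive definite on the finite-dimensional space of centered scalar functions of $Y$. Working coordinatewise and using (5),
$$
\operatorname{Var}g\le C H(g)\le2C\big(H(f)+V(f)\big).
$$
Since $\operatorname{Var}f=V(f)+\operatorname{Var}g$, the first claim follows.

The losses $\ell_y$ are Lipschitz, and $z\mapsto\mathbb E\ell_Y(z)$ is coercive on $E_0^\perp$. So the normalized sublevel sets are bounded in $L^2$, and convexity gives a minimizer $f_*$. Since $V$ and $H$ are quadratic,
$$
\mathcal L(f)-\mathcal L(f_*)\ge\lambda V(f-f_*)+\rho H(f-f_*)\ge c\operatorname{Var}(f-f_*).
$$
A minimizing sequence is therefore relatively compact, and its limits are minimizers $f_*+e$ with $e\in E_0^\perp$. Cross-entropy is strictly convex in directions outside $E_0$, so $e=0$. ∎

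**Lemma A.2 (Averaging).** *If $T$ maps centered blind functions to blind functions, then (3) holds.*

*Proof.* The function $f-\bar f$ is orthogonal to all blind functions. Hence $H(f)=H(\bar f)+H(f-\bar f)$ and $V(f)=V(\bar f)+\|f-\bar f\|^2$. Apply Jensen's inequality to the cross-entropy. ∎

**Lemma A.3 (Two Objects).** *In Section 4, the minimizer is $f(s_y,n)=y\,u(n)w$, where $u$ is the unique minimizer of*
$$
\mathbb E\log(1+e^{-u(N)})+\lambda\operatorname{Var}u+\gamma\langle u,T_Nu\rangle. \tag{7}
$$
*It satisfies $\mathbb Eu>0$ and*
$$
\Phi(u)+2\gamma T_Nu=v,\qquad \Phi(t):=2\lambda t+\tfrac12\tanh(t/2),\qquad v:=\tfrac12+2\lambda\mathbb Eu. \tag{8}
$$
*The best blind encoder has a constant positive margin.*

*Proof.* The functional (7) is strongly convex because $\langle1,T_N1\rangle>0$. Its optimality condition is (8). For $f=yuw$ we have $\mathbb Ef=0$ and $\rho Tf=\gamma y(T_Nu)w$, so (8) implies (6).

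A small positive constant makes (7) less than $\log2$. Jensen's inequality then gives $\mathbb Eu>0$. The blind problem is the problem without a background and with weight $\rho\langle1,T_N1\rangle$, so the same argument applies to it. ∎

Note that $u$ and $\Phi(u)$ have the same sign.

## B Proof of Theorem 3.2

**Step 1. The Gaussian kernel.** For blind $g$, we have $Tg(s,n)=U(n)T_Sg(s)$. If $U$ is constant, Lemma A.2 gives $\Gamma=0$.

Conversely, if $\Gamma=0$, then $f_*$ is blind by Lemma A.1. Equation (6) shows that $U(n)T_S\tilde f_*(s)$ is almost everywhere independent of $n$. Since $f_*$ is nonconstant, $T_S\tilde f_*\ne0$. Hence $U$ is almost everywhere constant.

Finally, $U$ is positive, real analytic, and tends to zero at infinity. Its level sets therefore have Lebesgue measure zero.

**Step 2. Condition (2) is sufficient.** For a centered blind scalar $g$, independence gives $\mathbb E[g(S)\phi(X)]=\mathbb E[g(S)A(S)]$. This vector is orthogonal to every $B(n)$, so $Tg$ is blind. Apply Lemma A.2.

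**Step 3. Condition (2) is necessary.** Take two equiprobable objects $s_\pm$ with different labels. Take backgrounds $n,n'$ with probabilities $\theta,1-\theta$, where $0<\theta<1$. Put
$$
d(n)=\phi(s_+,n)-\phi(s_-,n),\quad d_\theta=\theta d(n)+(1-\theta)d(n'),\quad e_\pm=\phi(s_\pm,n)-\phi(s_\pm,n').
$$
We claim that $e_\pm\perp d_\theta$, and we may assume $d_\theta\ne0$.

A blind encoder has $\tilde f(s_\pm)=\pm\zeta$ and $H(f)=|\zeta|^2\|d_\theta\|^2/4$. So the blind infimum is attained. Since $\Gamma=0$, the encoder attaining it solves (6), and in particular $\zeta\ne0$. By (6), $T\tilde f(x)=\frac12\langle\phi(x),d_\theta\rangle\zeta$ does not depend on the background. This proves the claim.

Varying $\theta$ shows that $e_\pm$ are orthogonal to both $d(n)$ and $d(n')$. Thus $e_+-e_-=d(n)-d(n')$ is orthogonal to itself, and vanishes. Fix $(s_0,n_0)$ and set
$$
\phi_0=\phi(s_0,n_0),\qquad A(s)=\phi(s,n_0)-\phi_0,\qquad B(n)=\phi(s_0,n)-\phi_0 .
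$$
The vanishing gives the sum in (2), and the orthogonality gives $A(s)\perp B(n)$. ∎

## C Proof of Theorem 3.3

**Step 1. Clean data.** Let $\mathcal L'$ be (1) with input kernel $I\,K_S(s,s')$. On blind encoders it is the objective without a background and with weight $\rho^\circ$. By Cauchy–Schwarz,
$$
|\mathcal L(f)-\mathcal L'(f)|\le\rho\,\big(\mathbb E(K_N(N,N')-I)^2\big)^{1/2}\operatorname{Var}f=o(1)\operatorname{Var}f .
$$
Lemmas A.1 and A.2 give
$$
\mathcal L'(f)\ge\mathcal L'(\bar f)+\lambda\|f-\bar f\|^2\ge c\operatorname{Var}f,
$$
with $c$ independent of $i$. Since $\mathcal L(f_i)\le\log k$, the variances of $f_i$ are bounded. Comparing $f_i$ with $f^\circ$ now gives
$$
\mathcal L'(\bar f_i)+\lambda\|f_i-\bar f_i\|^2\le\mathcal L'(f^\circ)+o(1).
$$
By Lemma A.1, $\|f_i-f^\circ\|\to0$.

**Step 2. The blank background.** By Step 1 and whiteness, the class means converge, $T\tilde f_i(s,0)\to\sqrt I\,P(s)$, and $\mathbb E\,T\tilde f_i\to I\,\mathbb EP(S)$. Subtract (6) for $f^\circ$ at $s$ from (6) for $f_i$ at $(s,0)$:
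$$
2\lambda\big(f_i(s,0)-f^\circ(s)\big)+2\rho^\circ(I^{-1/2}-1)P(s)=\nabla\ell_y(f^\circ(s))-\nabla\ell_y(f_i(s,0))+o(1).
$$
The difference of the gradients has norm at most $2\|W\|_{\rm op}$. ∎

## D Proof of Proposition 3.4

Let $\chi$ be the latent feature map, so that the penalty in $\mathcal L_\tau$ is $H(\chi\circ f)$. Directly from the kernel,
$$
\tfrac12\min(|z-z'|^2,2\tau^2)\le\|\chi(z)-\chi(z')\|^2\le|z-z'|^2. \tag{9}
$$
Differentiating the kernel shows that $D\chi(z)$ is an isometry, and that second derivatives of $\chi$ along unit directions have norm $\sqrt3/\tau$.

**Step 1. Bounded variance.** An $\varepsilon$-minimizer has $\mathcal L_\tau(f)\le\log k+1$. By (9), $V(\chi\circ f)\le V(f)$. Lemma A.1 therefore bounds $\operatorname{Var}(\chi\circ f)$ independently of $\tau$.

Since $\mathbb E\|\chi(f)-\chi(z_Y)\|^2\le V(f)$, all distances $\|\chi(z_y)-\chi(z_{y'})\|$ are bounded as well. For large $\tau$, (9) then bounds $|z_y-z_{y'}|$. Hence $\operatorname{Var}f\le C$.

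**Step 2. Linearization.** Taylor's formula gives
$$
\chi(f)=\chi(\mathbb Ef)+D\chi(\mathbb Ef)\tilde f+\eta,\qquad \mathbb E\|\eta\|\le\operatorname{Var}f/\tau .
$$
The seminorm $\sqrt{H(g)}$ vanishes on constants and is at most $2\mathbb E\|g\|$. Therefore
$$
\big|\sqrt{H(\chi\circ f)}-\sqrt{H(f)}\big|\le2\operatorname{Var}f/\tau .
$$
So $\mathcal L_\tau-\mathcal L=O(1/\tau)$ uniformly on encoders of bounded variance. Apply this to $f$ and $f_*$. ∎

## E Proof of Theorem 4.1

Put $h(t)=t/(1+e^t)$, so that $\gamma_*=\min_{t>0}(\frac12+2\lambda t)^2/(2h(t))$. The stated bounds follow from $(1+4\lambda t)^2\ge16\lambda t$ and from the choice $t=1/(4\lambda)$.

**Step 1. A tangent bound.** We have
$$
h'(t)=\frac1{1+e^t}\Big(1-\frac t{1+e^{-t}}\Big).
$$
This is at least $1/2$ for $t\le0$. It decreases to $0$ on an interval $[0,t_1]$ and is negative afterwards. So the tangent to $h$ at any point of $[0,t_1]$ lies above $h$ on all of $\mathbb R$. Taking $t=\min(\mathbb Eu,t_1)>0$ gives $\mathbb Eh(u)\le h(t)$.

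**Step 2. Below the threshold.** Multiplying (8) by $u$ and integrating gives
$$
\mathbb Eh(u)=2\lambda\operatorname{Var}u+2\gamma\langle u,T_Nu\rangle .
$$
If $\operatorname{Var}u=0$, then $u=\mathbb Eu>0$ on the support. Otherwise, (5) and Step 1 give, for every $n$,
$$
(2\gamma T_Nu(n))^2\le4\gamma^2\langle u,T_Nu\rangle<2\gamma h(t)\le(\tfrac12+2\lambda t)^2\le v^2 .
$$
By (8), $u(n)>0$.

**Step 3. Above the threshold.** Now let $t$ attain the minimum defining $\gamma_*$, and put $I=h(t)/(2\gamma t^2)$. Since $\gamma>\gamma_*$,
$$
I<\big((1+e^t)(\tfrac12+2\lambda t)\big)^{-2}<1 .
$$
Because $1/(1+e^t)=2\gamma It$, the problem without a background and with weight $\rho I$ has margin $t$. Theorem 3.3 gives $\|u_i-t\|\to0$, so $\operatorname{Acc}(0)\to1$. By (8),
$$
\Phi(u_i(0))\to\tfrac12+2\lambda t-2\gamma\sqrt I\,t=\sqrt{2\gamma_*h(t)}-\sqrt{2\gamma h(t)}<0 .\qquad∎
$$

## F Proof of Theorem 4.2

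Put $\alpha=q/2$ and $t=|n|^2$. Averaging $e^{\langle n,n'\rangle}$ over the direction of $n'$ gives
$$
G(t,t')=\sum_{j\ge0}c_j(tt')^j,\qquad c_j=\frac1{4^j\,j!\,(\alpha)_j},
$$
where $(\alpha)_j$ is the rising factorial. Let $\mu_0$ be $e^{-t}$ times the law of $|N|^2$. Its density on $[0,R^2]$ is $t^{\alpha-1}$ times a positive analytic function.

We use the following asymptotics for such weights [12]. The monic orthogonal polynomial of degree $j$ has norm comparable to $(R^2/4)^j$. The orthonormal polynomials satisfy
$$
p_j\big(R^2\cos^2(\theta/2)\big)=\Xi(\theta)\big(\cos(j\theta+\varphi(\theta))+o(1)\big) \tag{10}
$$
locally uniformly on $(0,\pi)$, where $\Xi>0$ and $\varphi$ are continuous and independent of $j$.

The main ingredient says that the solution of the linearized equation concentrates on boundedly many consecutive degrees.

**Lemma F.1 (Localization).** *Let $\mu_0\le\mu\le C_0\mu_0$, with orthonormal polynomials $p_j$. Let $F$ be continuous on $[0,R^2]$ and solve*
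$$
F(t)+\kappa\int G(t,t')F(t')\,d\mu(t')=e^{t/2}. \tag{11}
$$
*Write $F_j=\langle F,p_j\rangle_\mu$. There are a constant $L'$ and integers $J\sim\log\kappa/(2\log\log\kappa)$ such that, as $\kappa\to\infty$ and uniformly in $\mu$,*
$$
\|F\|_\infty\le\kappa^{-1/2+o(1)},\qquad \|F\|_\mu\ge\kappa^{-1/2-o(1)},\qquad \sum_{|j-J|>L'}|F_j|=O(\|F\|_\mu/J).
$$

The lemma is proved in Appendix H.

**Step 1. The margin is small.** By uniqueness in Lemma A.3, $u$ is radial. Put $\Omega_0=\Phi'(0)=2\lambda+\frac14$ and $\kappa=2\gamma/\Omega_0$. Write $\Phi(u)=\Omega u$, where $2\lambda\le\Omega\le\Omega_0$.

Equation (8) becomes (11) with $F=e^{t/2}\Omega u/v$ and $d\mu=(\Omega_0/\Omega)\,d\mu_0$. The lemma gives $\|u\|_\infty\le v\kappa^{-1/2+o(1)}$. Since $v=\frac12+2\lambda\mathbb Eu$, it follows that $v\to\frac12$.

**Step 2. Linearization.** Let $u_0$ solve $\Omega_0u_0+2\gamma T_Nu_0=v$. Then $F^0=e^{t/2}\Omega_0u_0/v$ solves (11) for $\mu_0$. The difference $e=u-u_0$ satisfies
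$$
\Omega_0e+2\gamma T_Ne=\eta,\qquad \eta:=\Omega_0u-\Phi(u),\qquad|\eta|\le|u|^3/48 .
$$
Pairing with $e$ gives $\|e\|\le\|\eta\|/\Omega_0$ and $2\gamma\langle e,T_Ne\rangle\le\|\eta\|^2/\Omega_0$. By (5), $2\gamma|T_Ne|\le\sqrt\kappa\,\|\eta\|$. Hence, on the support,
$$
\|e\|_\infty\le(1+\sqrt\kappa)\|\eta\|_\infty/\Omega_0\le\kappa^{-1+o(1)}=o(\|F^0\|_{\mu_0}).
$$

**Step 3. The sign of the margin.** Apply the lemma to $F^0$. Any sequence $\rho\to\infty$ has a subsequence along which $F^0_{J+l}/\|F^0\|_{\mu_0}\to a_l$ for $|l|\le L'$, with $\sum a_l^2=1$. It suffices to prove the theorem along such a subsequence.

The trigonometric polynomial $Q(\theta)=\sum_la_le^{il\theta}$ has finitely many zeros in $(0,\pi)$. Write $|n|=R\cos(\theta/2)$. By (10) and Step 2, $u$ has the same sign as
$$
\cos\big(J\theta+\psi(\theta)\big)+o(1),\qquad\psi=\varphi+\arg Q. \tag{12}
$$
This holds uniformly on compact intervals that avoid the zeros of $Q$, and $\psi$ is continuous on these intervals.

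**Step 4. Robust accuracy.** For $r=x\log\log\rho/\log\rho$ we have $2Jr\to x$. Also $\big|d|n|/d\theta\big|=\frac12\sqrt{R^2-|n|^2}$. So, over the ball of radius $r$ around $n$, the phase in (12) sweeps an interval. Up to $o(1)$, this interval has center $J\theta+\psi(\theta)$ and half-length
$$
D(\theta)=x/\sqrt{R^2-|n|^2}.
$$
Let $\Delta$ be the distance of the center from $2\pi\mathbb Z$. The prediction is robust if $\Delta<\pi/2-D-o(1)$, and is not robust if $\Delta>\pi/2-D+o(1)$.

The variable $\theta(N)$ has a density. By the Riemann–Lebesgue lemma, the center modulo $2\pi$ is asymptotically uniform and independent of $\theta(N)$. Thus $\operatorname{Acc}(r)\to\mathbb E(\pi-2D)_+/(2\pi)$, which is (4).

For fixed $r>0$, choose finitely many compact intervals of radii on which (12) holds, such that every subinterval of $[0,R]$ of length $\min(r,R)$ contains one of them. For large $J$, the margin is negative somewhere on each. So every background is within distance $r$ of a point of the support with $u<0$, and $\operatorname{Acc}(r)=0$. ∎

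## G Proofs of Proposition 4.3 and Corollary 4.4

**Proposition 4.3.** By (7), $\gamma\langle u,T_Nu\rangle\le\log2$. The Gram matrix is positive definite, so $u\to0$. Equation (8) then gives $2\gamma\sum_jG_{ij}\nu(\{n_j\})u(n_j)\to\frac12$ for each $i$. Multiply by $G^{-1}$. ∎

**Corollary 4.4.** There are finitely many balls $O_j$ of positive $\nu$-measure, and $\delta>0$, with two properties: $u\le-\delta$ on each $O_j$, and every background is within distance $r$ of all points of some $O_j$. In the first case, one small ball around $0$ suffices. In the second, apply the last paragraph of Appendix F with $r/2$, and use the continuity of $u$ and the compactness of the support.

By Proposition 3.4 and Lemma A.1, the margins of near-minimizers are as close to $u$ in $L^2$ as desired. For both objects they are therefore negative somewhere on each $O_j\cap\operatorname{supp}\nu$. This gives $\operatorname{Acc}(r)=0$. In the first case, the same convergence and $\|u_i-t\|\to0$ give the claim about clean accuracy. ∎

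## H Proof of Lemma F.1

Constants depend only on $\mu_0$ and $C_0$, and $\asymp$ denotes comparability up to such constants. Let $\pi_j=h_jp_j$ be the monic orthogonal polynomials of $\mu$. They minimize the norm among monic polynomials, so $h_j\asymp(R^2/4)^j$.

Put $d_j=\sqrt{c_j}\,h_j$ and $\Lambda_j=1/(\kappa d_j^2)$. Then $\Lambda_{j+1}/\Lambda_j\asymp(j+1)^2$. Let $J$ be the first index with $\Lambda_J\ge1$. Stirling's formula gives $\log\kappa=2J\log J+O(J)$, and hence the stated asymptotics of $J$. Moreover, for large $\kappa$,
$$
\Lambda_J\le CJ^2,\qquad \Lambda_j\ge cJ^2\ \ (j>J),\qquad \min(\Lambda_j,\Lambda_j^{-1})^{1/2}\le(C/J)^{|j-J|-1}\ \ (j\ne J). \tag{13}
$$
For $j<J$, the last bound uses $n!/(n-l)!\ge(n/e)^l$.

**Step 1. Factorization.** For smooth $g$,
$$
\langle g,p_j\rangle_\mu=h_j\,g^{(j)}(\xi)/j!\qquad\text{for some }\xi\in[0,R^2]. \tag{14}
$$
Indeed, subtract from $g$ its interpolant at the $j$ zeros of $\pi_j$, which lie in $[0,R^2]$. The remainder is $\pi_j$ times a divided difference of order $j$.

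Define the upper triangular matrix $A$ by $\sqrt{c_i}\,t^i=\sum_jA_{ji}\sqrt{c_j}\,\pi_j$. Since $c_i/c_{i-1}\le1/i^2$, (14) gives
$$
|A_{ji}|\le\frac{j!}{i!}\binom ijR^{2(i-j)}=\frac{R^{2(i-j)}}{(i-j)!}\qquad(j\le i).
$$
The entries of $A^{-1}$ satisfy the same bound, because the coefficient of $t^j$ in $\pi_i$ is at most $\binom ijR^{2(i-j)}$ in absolute value. So both matrices have norm at most $e^{R^2}$ on $\ell^2$. Hence $M=AA^\top$ satisfies
$$
M\succeq e^{-2R^2}\mathrm{Id},\qquad|M_{ij}|\le e^{R^4}\frac{R^{2|i-j|}}{|i-j|!}\le Ce^{-|i-j|}. \tag{15}
$$

In the basis $(p_j)$, the integral operator in (11) has entries $d_iM_{ij}d_j$. With $y_j=\kappa d_jF_j\in\ell^2$, equation (11) becomes
$$
\Lambda_iy_i+(My)_i=g_i,\qquad g_i:=\langle e^{t/2},p_i\rangle_\mu/d_i, \tag{16}
$$
and $\sqrt\kappa\,F_j=\sqrt{\Lambda_j}\,y_j$. By (14),
$$
g_i\asymp\sqrt{(\alpha)_i/i!}\asymp(1+i)^{(\alpha-1)/2}.
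$$
In particular, $g_i>0$ and $g_j/g_i\le C(1+|i-j|)^C$.

**Step 2. Upper bounds.** Fix $i$ and put $w_j=e^{-\delta|j-i|}$. The matrix with entries $(w_j/w_l-1)M_{jl}$ is bounded entrywise by $Ce^{-|j-l|}(e^{\delta|j-l|}-1)$. By the Schur test, its norm is at most $\frac12e^{-2R^2}$ for a small constant $\delta>0$.

Multiply the $j$th equation in (16) by $w_j^2y_j$, sum over $j$, and drop the nonnegative terms containing $\Lambda_j$. This gives
$$
\tfrac12e^{-2R^2}\|wy\|_{\ell^2}^2\le\|wg\|_{\ell^2}\|wy\|_{\ell^2}.
$$
Hence $|y_i|\le C\|wg\|_{\ell^2}\le Cg_i$ for every $i$. By (15), $|(My)_i|\le Cg_i$. Returning to (16),
$$
|y_i|\le\frac{Cg_i}{1+\Lambda_i},\qquad\sqrt\kappa\,|F_i|\le Cg_i\min(\Lambda_i,\Lambda_i^{-1})^{1/2}. \tag{17}
$$

**Step 3. A lower bound.** For $i=J+L$, equations (13), (15) and (17) give
$$
|(My)_i|\le Cg_i\sum_j\frac{e^{-|i-j|/2}}{1+\Lambda_j}\le Cg_i\big(e^{-L/2}+J^{-2}\big).
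$$
Fix a constant $L$ with $Ce^{-L/2}\le1/4$. For large $\kappa$, (16) gives $\Lambda_iy_i\ge g_i/2$. Since $\Lambda_{J+L}\le CJ^{2L+2}$,
$$
\sqrt\kappa\,\|F\|_\mu\ge\sqrt\kappa\,F_{J+L}\ge c\,g_JJ^{-L-1}. \tag{18}
$$
This proves the lower bound on $\|F\|_\mu$.

**Step 4. Summation.** By (13) and (17),
$$
\sqrt\kappa\sum_{|j-J|>L+2}|F_j|\le Cg_JJ^{-L-2}.
$$
Together with (18), this proves the tail bound with $L'=L+2$.

Finally, $\|p_j\|_\infty\le R^{2j}/h_j\le C4^j$. By (13) and (17), the expansion of $F$ converges uniformly, and
$$
\sqrt\kappa\,\|F\|_\infty\le Cg_J4^J=\kappa^{o(1)}.\qquad∎
$$
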